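# A strongly convergent self-adaptive extragradient method for monotone variational inequality and fixed point problems in Banach spaces, with upper and lower complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We introduce a self-adaptive method for finding a common solution of a monotone variational inequality (VI) and the fixed point problem of a relatively nonexpansive mapping in a smooth, $q$-uniformly convex Banach space, $q\ge2$. It converges strongly if the cost operator is hemicontinuous and bounded on bounded sets. Suppose also that the operator has a concave modulus of continuity $\omega$ and that some common solution has norm at most $R$. For $\delta\le R$, the method then finds a $\delta$-fixed point within distance $\delta$ of a point with VI residual at most $\varepsilon$, using $O((R/\delta)^qm)$ evaluations. Here $m$ is the least positive integer with $\omega(\delta m^{-1/q})\le\varepsilon m^{1/q}$, and neither $\omega$ nor $R$ needs to be known. For $\delta\le R/200$, we prove a worst-case lower bound for randomized methods. It matches up to a constant when $q=2$ and the space is infinite-dimensional, and up to logarithms in infinite-dimensional $L^q$, $q>2$.

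**Keywords:** variational inequality, relatively nonexpansive mapping, self-adaptive method, oracle complexity, Banach spaces

**MSC 2020:** 65K15, 47J25, 65J15, 90C33, 90C60

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$, let $C\subset E$ be nonempty, closed and convex, and let $A:C\to E^*$. The variational inequality (VI) asks for
$$p\in C\quad\text{such that}\quad\langle Ap,y-p\rangle\ge0\quad\forall y\in C.\tag{1.1}$$
Its solution set is written $VI(C,A)$. Given also $S:E\to E$, we look for a point of $\Gamma=VI(C,A)\cap\operatorname{Fix}(S)$.

Two classical methods for a monotone Lipschitz operator are those of Korpelevich [1] and Tseng [2]. Shehu [3] carried the second to 2-uniformly convex spaces. Jolaoso [4] combined it with an Armijo search for $\alpha_n$ and with Halpern's anchor [5]:
$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\alpha_nAx_n),\\ z_n=J^{-1}(Jy_n-\alpha_n(Ay_n-Ax_n)),\\ x_{n+1}=J^{-1}\big(\beta_nJx_1+(1-\beta_n)(\theta_nJz_n+(1-\theta_n)JSz_n)\big).\end{cases}\tag{1.2}$$
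Here $J$ is the normalized duality mapping and $\Pi$ is the generalized projection. Theorem 3.8 of [4] states that $x_n\to\Pi_\Gamma x_1$ when $E$ is 2-uniformly convex and uniformly smooth, $A$ is monotone and uniformly continuous on all of $E$, and $S$ is relatively nonexpansive. It gives no bound on the work needed for a given accuracy, and it excludes $L^p$ for $p>2$. Related convergence theorems cover pseudomonotone and quasimonotone operators [6,7].

More is known about rates for the VI alone. The mirror-prox method [8] and its universal version [9] bound the gap function for Lipschitz and Hölder operators. For Lipschitz operators in Euclidean spaces, anchoring gives the optimal residual rate $O(1/n)$; see [10,11] and, recently, [12]. Trade-offs between optimality and feasibility under functional constraints are studied in [13]. These results do not cover the common solution problem.

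That problem has two residuals, which (1.2) monitors at two nearby points, $y_n$ and $z_n$. We therefore use the following notion, modelled on near-stationarity [14]. Let $N_C$ be the normal cone, and put $Ty=Ay+N_C(y)$ for $y\in C$. We call $x\in E$ an **$(\varepsilon,\delta)$-solution** if
$$\|x-Sx\|\le\delta,\quad\text{and some }y\in C\text{ satisfies }\|y-x\|\le\delta,\ \operatorname{dist}(0,Ty)\le\varepsilon.\tag{1.3}$$

In this paper, we replace (1.2) by a new method and strengthen [4, Theorem 3.8] in three ways.

1. We obtain strong convergence to the same point in every smooth $q$-uniformly convex space, including all $L^p$, $1<p<\infty$. The monotone operator need only be defined on $C$, hemicontinuous, and bounded on bounded sets.
2. We bound the cost of an $(\varepsilon,\delta)$-solution for every concave modulus of continuity. For $\|Ax-Ay\|\le L\|x-y\|^\nu$, $x_1=0$, a solution of norm at most $R$, and $\delta\le R$, the bound has order
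$$R^q\Big(\delta^{-q}+\big(L/(\varepsilon\delta)\big)^{q/(1+\nu)}\Big).\tag{1.4}$$
3. For $x_1=0$, $\delta\le R/200$ and operators given on $C$, we show that our bound is optimal for every modulus, even among randomized methods. This holds up to a constant when $q=2$ and $E$ is infinite-dimensional, and up to logarithms in infinite-dimensional $L^q$, $q>2$.

## 2 Preliminaries

Throughout, $q\ge2$, $q'=q/(q-1)$, and $E$ is smooth and $q$-uniformly convex. The latter means that its modulus of convexity is at least a positive multiple of $t^q$. For $L^p$ one can take $q=\max\{2,p\}$. The space $E$ is reflexive, and $J:E\to E^*$ is a norm-to-weak continuous bijection. Put $f(x)=\|x\|^q/q$, $J_qx=\|x\|^{q-2}Jx$, and
$$D(x,y)=f(x)-f(y)-\langle J_qy,x-y\rangle,\qquad\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2.$$
Note that $\phi(x,y)\ge(\|x\|-\|y\|)^2$.

**Lemma 2.1.** [15] *There is $\tau\in(0,1/q]$ such that $D(x,y)\ge\tau\|x-y\|^q$ for all $x,y\in E$.*

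**Lemma 2.2.** *If $\rho>0$ and $\|x\|,\|y\|\le\rho$, then*
$$\phi(x,y)\ge(\tau/q)\rho^{2-q}\|x-y\|^q.\tag{2.1}$$
*If $Jw=\beta Jx+(1-\beta)Jy$ with $\beta\in[0,1]$, then for every $p\in E$,*
$$\phi(p,w)=\beta\phi(p,x)+(1-\beta)\phi(p,y)-\beta\phi(w,x)-(1-\beta)\phi(w,y),\tag{2.2}$$
$$\phi(p,w)\le(1-\beta)\phi(p,y)+2\beta\langle Jx-Jp,w-p\rangle.\tag{2.3}$$

*Proof.* Let $a=\|x\|$, $b=\|y\|$ and $e=ab-\langle Jy,x\rangle\ge0$. Then $\phi(x,y)=(a-b)^2+2e$, while
$$D(x,y)=\tfrac{a^q-b^q}{q}-b^{q-1}(a-b)+b^{q-2}e\le\rho^{q-2}\big(\tfrac{q-1}{2}(a-b)^2+e\big).$$
Lemma 2.1 now gives (2.1). Expanding $\phi$ gives (2.2). Inequality (2.3) follows from (2.2) and the identity $\phi(p,x)-\phi(w,x)=2\langle Jx-Jp,w-p\rangle-\phi(w,p)$. ∎

For a nonempty closed convex set $K$, let $\Pi_Kx$ be the minimizer of $\phi(\cdot,x)$ on $K$.

**Lemma 2.3.** [16] *If $z=\Pi_Kx$ and $p\in K$, then $\langle Jx-Jz,p-z\rangle\le0$ and $\phi(p,z)+\phi(z,x)\le\phi(p,x)$.*

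We also use a projection centred at $x\in E$:
$$P_x(g)=\operatorname*{argmin}_{v\in C-x}\{f(v)-\langle g,v\rangle\},\qquad g\in E^*.$$
For $q=2$ this is $\Pi_{C-x}J^{-1}g$. We have $v=P_x(g)$ if and only if $x+v\in C$ and $g-J_qv\in N_C(x+v)$. Monotonicity of $N_C$ and Lemma 2.1 therefore give
$$2\tau\|P_x(g)-P_x(g')\|^{q-1}\le\|g-g'\|.\tag{2.4}$$

A mapping $S$ with $\operatorname{Fix}(S)\ne\emptyset$ is *relatively nonexpansive* if

- $\phi(p,Sx)\le\phi(p,x)$ for all $p\in\operatorname{Fix}(S)$ and $x\in E$;
- $x_n\rightharpoonup p$ and $\|x_n-Sx_n\|\to0$ imply $p\in\operatorname{Fix}(S)$.

Its fixed point set is closed and convex [17]. An operator is *hemicontinuous* if it is weakly continuous along segments.

**Lemma 2.4.** *Let $A:C\to E^*$ be monotone and hemicontinuous.*

(i) *A point $p\in C$ solves (1.1) if and only if $\langle Ay,y-p\rangle\ge0$ for all $y\in C$. Hence $VI(C,A)$ is closed and convex.*

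(ii) *For $x\in E$ and $\gamma>0$, there is a unique $v^*\in C-x$ with $-J_qv^*/\gamma\in T(x+v^*)$.*

(iii) *If $y_n\in C$, $y_n\rightharpoonup p$ and $\operatorname{dist}(0,Ty_n)\to0$, then $p\in VI(C,A)$.*

*Proof.* Part (i) is Minty's lemma. A VI with a monotone, hemicontinuous, coercive operator on a nonempty closed convex subset of a reflexive space is solvable [18]. This applies to the strictly monotone operator $\gamma A(x+\cdot)+J_q$ and gives (ii). For (iii), take $g_n\in Ty_n$ with $g_n\to0$. For $y\in C$, we have $\langle Ay,y-y_n\rangle\ge\langle g_n,y-y_n\rangle\to0$, and (i) applies. ∎

**Lemma 2.5.** [19] *Let $s_n\ge0$ and $s_{n+1}\le(1-\beta_n)s_n+\beta_nb_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

A *modulus* of $A$ is a concave function $\omega:[0,\infty)\to[0,\infty)$ with $\|Ax-Ay\|\le\omega(\|x-y\|)$ on $C$. Every uniformly continuous operator on a convex set has one. The function $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing, so
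$$\omega(a)\min\{1,t/a\}\le\omega(t)\le\omega(a)\max\{1,t/a\}\qquad(a>0).\tag{2.5}$$
Define
$$m_\omega(\delta,\varepsilon)=\min\{m\in\{1,2,\dots\}:\ \omega(\delta m^{-1/q})\le\varepsilon m^{1/q}\}.$$
This number is nondecreasing in $\delta$ and nonincreasing in $\varepsilon$. For $b\ge1$,
$$m_\omega(\delta,\varepsilon/b)\le2b^qm_\omega(\delta,\varepsilon),\qquad m_\omega(b\delta,\varepsilon)\le2b^{q/2}m_\omega(\delta,\varepsilon).\tag{2.6}$$
To see this, multiply $m_\omega(\delta,\varepsilon)$ by $\lceil b^q\rceil$ and $\lceil b^{q/2}\rceil$, respectively, and use (2.5). For $\omega(t)=Lt^\nu$ with $L>0$ and $0<\nu\le1$,
$$m_\omega(\delta,\varepsilon)=\big\lceil(L\delta^\nu/\varepsilon)^{q/(1+\nu)}\big\rceil.\tag{2.7}$$

## 3 Main results

In this section, $c$ denotes positive constants depending only on $q$ and $\tau$.

**Assumption 3.1.**

- (A1) $E$ is smooth and $q$-uniformly convex, and $C\subset E$ is nonempty, closed and convex.
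- (A2) $A:C\to E^*$ is monotone, hemicontinuous and bounded on bounded sets.
- (A3) $S:E\to E$ is relatively nonexpansive.
- (A4) $\Gamma=VI(C,A)\cap\operatorname{Fix}(S)\ne\emptyset$.

The method calls a regularized extragradient procedure centred at the current point.

**Procedure 3.2.** $\mathrm{EG}(x,\delta,\varepsilon,\theta)$, for $x\in E$, $\delta,\varepsilon>0$ and $\theta\in(0,1)$.

Set $\gamma=\delta^{q-1}/\varepsilon$, $\eta=\theta\delta$, $v=P_x(0)$ and $\lambda=W=1$. While $W<1/(\tau\theta^q)$, perform the following pass. Compute
$$u=P_x\Big(\frac{J_qv-\lambda\gamma A(x+v)}{1+\lambda}\Big),\qquad v^+=P_x\Big(\frac{J_qv-\lambda\gamma A(x+u)}{1+\lambda}\Big).$$
If
$$\lambda\gamma\langle A(x+u)-A(x+v),u-v^+\rangle\le D(u,v)+D(v^+,u)+\lambda\tau\eta^q,\tag{3.1}$$
accept the pass and set $v\leftarrow v^+$, $W\leftarrow(1+\lambda)W$. Otherwise set $\lambda\leftarrow\lambda/2$. When the loop ends, return $v$.

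**Algorithm 3.3.**

**Step 0:** Choose $x_1\in E$, $\delta_0>0$ and a positive nonincreasing sequence $(\varepsilon_k)_{k\ge0}$ tending to $0$. Put $\delta_k=2^{-k}\delta_0$ and $\beta_n=1/(n+1)$. Start with $n=1$ at level $k=0$.

**Step 1:** Compute $v_n=\mathrm{EG}(x_n,\delta_k,\varepsilon_k,1/9)$ and $z_n=\Pi_{H_n}x_n$, where
$$H_n=\{z\in E:\ 2\langle J_qv_n,z-x_n\rangle\ge\|v_n\|^q-(\delta_k/9)^q\}.$$

**Step 2:** Compute
$$w_n=J^{-1}\big(\tfrac12Jz_n+\tfrac12JSz_n\big),\qquad x_{n+1}=J^{-1}\big(\beta_nJx_1+(1-\beta_n)Jw_n\big).$$

**Step 3:** If $\|z_n-x_n\|\le\delta_k/6$, $\|z_n-Sz_n\|\le\delta_k$ and $n\ge2^{qk}$, set $n_k=n$, report $z_n$, and increase $k$ by one. In either case, increase $n$ by one and return to Step 1.

**Remark 3.4.** The only constants the algorithm needs are $q$ and $\tau$. Several of its ingredients are known. The inner step is a regularized mirror-prox step [8]. The additive slack in (3.1) comes from universal methods [20,9], and recentring the prox-function is used in the restarts of [9]. Projecting onto a half-space obtained from an inexact resolvent goes back to [21]. Inexact resolvents inside Halpern's iteration appear in [10].

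We first show that the algorithm is well defined.

**Lemma 3.5.** *Under (A1) and (A2), Procedure 3.2 terminates. Let $v$ be its output and let $v^*$ be as in Lemma 2.4(ii). Then:*

(i) $\|v-v^*\|\le\theta(\|v^*\|+\delta)$;

(ii) $2\langle J_qv,p-x\rangle\ge\|v\|^q-\eta^q$ *for all $p\in VI(C,A)$;*

(iii) *if $\omega$ is a modulus of $A$, there are at most $c\,\theta^{-q^2}m_\omega(\delta,\varepsilon)$ passes.*

*Proof.* Write $B=A(x+\cdot)$ and let $z\in C-x$. The optimality conditions for $v^+$ and $u$, tested at $z$ and $v^+$ respectively, read
$$(1+\lambda)D(z,v^+)\le D(z,v)-D(v^+,v)+\lambda\big(f(z)-f(v^+)+\gamma\langle Bu,z-v^+\rangle\big),$$
$$(1+\lambda)D(v^+,u)\le D(v^+,v)-D(u,v)+\lambda\big(f(v^+)-f(u)+\gamma\langle Bv,v^+-u\rangle\big).$$
Adding them and using (3.1), we find that every accepted pass satisfies
$$(1+\lambda)D(z,v^+)\le D(z,v)+\lambda\big(f(z)-f(u)+\gamma\langle Bu,z-u\rangle+\tau\eta^q\big).\tag{3.2}$$
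Initially $D(z,v)\le f(z)$, because $v=P_x(0)$.

Take $z=v^*$. Monotonicity, the definition of $v^*$ and convexity give
$$\gamma\langle Bu,v^*-u\rangle\le\gamma\langle Bv^*,v^*-u\rangle\le\langle J_qv^*,u-v^*\rangle\le f(u)-f(v^*).$$
Hence $(1+\lambda)(D(v^*,v^+)-\tau\eta^q)\le D(v^*,v)-\tau\eta^q$. It follows that at all times
$$\tau\|v-v^*\|^q\le D(v^*,v)\le f(v^*)/W+\tau\eta^q.\tag{3.3}$$
At termination, this gives (i).

Next take $z=p-x$ with $p\in VI(C,A)$. Then $\langle Bu,z-u\rangle\le0$, so (3.2) preserves the inequality $D(z,v)\le f(z)+\tau\eta^q$. Since $D(z,v)=f(z)+\|v\|^q/q'-\langle J_qv,z\rangle$, $q'\le2$ and $\tau\le1/2$, we obtain (ii).

For (iii), put $m=m_\omega(\eta,\theta^{q-1}\varepsilon)$ and $a=\eta m^{-1/q}$, so that $\gamma a\,\omega(a)\le\eta^q$. In a given pass, let $s=\max\{\|u-v\|,\|u-v^+\|\}/a$. By (2.5), the left side of (3.1) is at most $\lambda\eta^q\max\{s,s^2\}$. The right side is at least $\tau\eta^q(s^q/m+\lambda)$.

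If $s\le\tau$, the test holds. If $s>\tau$, then $\max\{s,s^2\}\le\tau^{1-q}s^q$, and the test holds whenever $\lambda\le\tau^q/m$. Thus $\lambda$ always exceeds $\lambda_0=\tau^q/(2m)$, and at most $\log_2(1/\lambda_0)$ passes are rejected. Since $1+\lambda\ge2^\lambda$ on $[0,1]$, at most $1+\lambda_0^{-1}\log_2(1/(\tau\theta^q))$ passes are accepted. The total is at most $c\,\theta^{-q}m$, and (2.6) gives (iii).

Finally, assume only (A2). By (3.3), the points $v$ stay bounded. By (2.4) and (A2), so do the trial points $u$. Hence $\|Bu-Bv\|$ is bounded by a constant throughout the run. The preceding count applies with this constant in place of $\omega$ and proves termination. ∎

By (ii), $\Gamma\subset H_n$, so $z_n$ exists. Fix $p=\Pi_\Gamma x_1$ and any $R\ge\phi(p,x_1)^{1/2}$, and put
$$\rho=\|x_1\|+2R+\delta_0,\qquad\sigma=(\tau/q)\rho^{2-q},\qquad s_n=\phi(p,x_n),$$
$$d_n=\max\{\|z_n-x_n\|,\ \|w_n-z_n\|,\ \|w_n-Sz_n\|\}.$$
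We next prove boundedness and the basic estimates.

**Lemma 3.6.** *Under (A1)–(A4), $s_n\le R^2$, and $x_n,z_n,Sz_n,w_n$ have norm at most $\rho$. Moreover,*
$$s_{n+1}\le s_n+\beta_nR^2-\sigma d_n^q/4,\tag{3.4}$$
$$s_{n+1}\le(1-\beta_n)s_n+2\beta_n\langle Jx_1-Jp,x_{n+1}-p\rangle-\sigma d_n^q/4.\tag{3.5}$$
*If iteration $n$ is performed at level $k$, there is $y_n\in C$ with*
$$\|y_n-x_n\|\le\frac{\delta_k}{4}+3\|z_n-x_n\|,\qquad\operatorname{dist}(0,Ty_n)\le\varepsilon_k\Big(\frac{\|y_n-x_n\|}{\delta_k}\Big)^{q-1}.\tag{3.6}$$

*Proof.* Lemma 2.3, (A3) and (2.2) give $\phi(p,Sz_n)\le\phi(p,z_n)\le s_n$ and
$$\phi(p,w_n)\le s_n-\phi(z_n,x_n)-\tfrac12\phi(w_n,z_n)-\tfrac12\phi(w_n,Sz_n),$$
$$s_{n+1}\le\beta_nR^2+(1-\beta_n)\phi(p,w_n).$$
By induction $s_n\le R^2$. The four points therefore have norm at most $\|p\|+R\le\rho$. Now (2.1) gives $\phi(p,w_n)\le s_n-\sigma d_n^q/2$. Since $\beta_n\le1/2$, we obtain (3.4), and (2.3) yields (3.5).

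Let $\eta=\delta_k/9$. If $\|v_n\|\ge\eta$, then $z_n\in H_n$ implies
$$2\|v_n\|^{q-1}\|z_n-x_n\|\ge\|v_n\|^{q-1}(\|v_n\|-\eta).$$
Thus $\|v_n\|\le\eta+2\|z_n-x_n\|$ in all cases. Let $v^*$ belong to the call in Step 1. Lemma 3.5(i) gives $\|v^*\|\le(9\|v_n\|+\delta_k)/8$. Hence $y_n=x_n+v^*$ satisfies (3.6). ∎

**Lemma 3.7.** *Under (A1)–(A4), every level ends, and $n_k\le c\,\rho^{q-2}(R^2+\delta_0^2)\delta_k^{-q}$.*

*Proof.* Summing (3.4) over $N\le n<2N$ shows that some such $n$ has $d_n^q\le8R^2/(\sigma N)$. Put
$$N_k=\Big\lceil2^{qk}\Big(1+\frac{8\cdot6^qR^2}{\sigma\delta_0^q}\Big)\Big\rceil.$$
Then $2N_{k-1}\le N_k$, and some $n\in[N_k,2N_k)$ has $d_n\le\delta_k/6$.

We claim that $n_k<2N_k$. By induction, level $k$ has begun by iteration $N_k$. If it has not ended before the index $n$ just found, all three tests of Step 3 hold at $n$. This proves the claim, and the stated bound follows because $\delta_0\le\rho$. ∎

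We can now prove the main theorem.

**Theorem 3.8.** *Let (A1)–(A4) hold. Let $R\ge\phi(\Pi_\Gamma x_1,x_1)^{1/2}$ and $\rho=\|x_1\|+2R+\delta_0$. Then Algorithm 3.3 has the following properties.*

(i) *The sequences $\{x_n\}$ and $\{z_n\}$ converge strongly to $\Pi_\Gamma x_1$.*

(ii) *For every $k$, the point $z_{n_k}$ is an $(\varepsilon_k,\delta_k)$-solution. It is obtained with at most $c\,\rho^{q-2}(R^2+\delta_0^2)\delta_k^{-q}$ evaluations of $S$.*

(iii) *For every modulus $\omega$ of $A$, the number of evaluations of $A$ and of projections used to obtain $z_{n_k}$ is at most*
$$c\,\frac{\rho^{q-2}(R^2+\delta_0^2)}{\delta_k^q}\,m_\omega(\delta_k,\varepsilon_k).$$
*If $x_1=0$ and $\delta_0\le R$, this is at most $c\,(R/\delta_k)^qm_\omega(\delta_k,\varepsilon_k)$.*

*Proof.* (i) As in [22], we absorb the negative term of (3.5) into the coefficient of $\beta_n$. Thus $s_{n+1}\le(1-\beta_n)s_n+\beta_nb_n$, where
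$$b_n=2\langle Jx_1-Jp,x_{n+1}-p\rangle-\frac{\sigma d_n^q}{4\beta_n}.$$
Suppose that $\limsup b_n>0$. Pass to a subsequence on which $b_n\ge b>0$ and $x_n\rightharpoonup\bar x$. Along it, $d_n^q=O(\beta_n)$, since $\{x_n\}$ is bounded.

Let $k=k(n)$ be the level of iteration $n$. By Lemma 3.7, $k(n)\to\infty$. The last test in Step 3 ensures $n\ge2^{q(k-1)}$, so $\beta_n\le(2\delta_k/\delta_0)^q$. Therefore $d_n=O(\delta_{k(n)})$ along the subsequence, and (3.6) gives
$$\|y_n-x_n\|=O(\delta_{k(n)})\to0,\qquad\operatorname{dist}(0,Ty_n)=O(\varepsilon_{k(n)})\to0.$$
By Lemma 2.4(iii), $\bar x\in VI(C,A)$. Also $z_n\rightharpoonup\bar x$ and $\|z_n-Sz_n\|\le2d_n\to0$, so $\bar x\in\Gamma$.

By (2.2), $\phi(w_n,x_{n+1})\le\beta_n\phi(w_n,x_1)\to0$. Together with (2.1) and $\|w_n-x_n\|\le2d_n$, this gives $x_{n+1}\rightharpoonup\bar x$. Lemma 2.3 now yields
$$b\le2\langle Jx_1-Jp,\bar x-p\rangle\le0,$$
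a contradiction. Hence $s_n\to0$ by Lemma 2.5. Since $\phi(p,z_n)\le s_n$, inequality (2.1) proves (i).

(ii) At $n=n_k$, Step 3 and (3.6) give $\|y_n-x_n\|\le3\delta_k/4$. Hence $\operatorname{dist}(0,Ty_n)\le\varepsilon_k$ and $\|y_n-z_n\|\le\delta_k$. Step 3 also gives $\|z_n-Sz_n\|\le\delta_k$. Each iteration evaluates $S$ once, so Lemma 3.7 gives the count.

(iii) By Lemma 3.5(iii) and (2.6), an iteration at level $j\le k$ costs at most $c\,2^{q(k-j)/2}m_\omega(\delta_k,\varepsilon_k)$. There are at most
$$n_j\le c\,\rho^{q-2}(R^2+\delta_0^2)\delta_k^{-q}\,2^{-q(k-j)}$$
such iterations. Summing the geometric series over $j$ completes the proof. ∎

Any prescribed pair $(\varepsilon,\delta)$ is covered by choosing $(\varepsilon_0,\delta_0)=(\varepsilon,\delta)$. With (2.7), this gives (1.4). A single run gives the following rates.

**Corollary 3.9.** *Let (A1)–(A4) hold, and let $A$ have modulus $Lt^\nu$, $0<\nu\le1$. Choose $\varepsilon_k=\delta_k^b$ with $b\ge\nu$. As the number $M$ of evaluations tends to infinity, the latest reported point is an $(\varepsilon,\delta)$-solution with*
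$$\delta=O(M^{-\alpha}),\qquad\varepsilon=O(M^{-b\alpha}),\qquad\alpha=\frac{1+\nu}{q(1+b)}.$$
*In particular, $\varepsilon\delta=O(M^{-(1+\nu)/q})$ for every such $b$.*

*Proof.* By Theorem 3.8 and (2.7), level $k+1$ ends within $O(\delta_k^{-1/\alpha})$ evaluations. ∎

The point $y$ in (1.3) is only asserted to exist. For Hölder operators, such a point can be computed at the same order of cost, up to constant factors in the accuracies.

**Proposition 3.10.** *Let (A1)–(A4) hold, and let $A$ have modulus $\omega(t)=Lt^\nu$, $0<\nu\le1$. For each $k$, one can compute $y\in C$ and $g\in Ty$ with $\|y-z_{n_k}\|\le8\delta_k$ and $\|g\|\le3^q\varepsilon_k$. This takes at most $c(q,\tau,\nu)\,m_\omega(\delta_k,\varepsilon_k)$ further evaluations and projections.*

*Proof.* Write $\delta=\delta_k$ and $\varepsilon=\varepsilon_k$. Put $r_j=2^{-j}\delta$, $\gamma_j=r_j^{q-1}/\varepsilon$ and $\theta_j=1/(12(j+2)^2)$. Define
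$$a_0=x_{n_k},\qquad a_{j+1}=a_j+\mathrm{EG}(a_j,r_j,\varepsilon,\theta_j)\in C.$$
Let $v_j^*$ belong to the $j$th call, and put $t_j=\|v_j^*\|^{q-1}/\gamma_j$. The proof of Theorem 3.8(ii) gives $t_0\le\varepsilon$.

Suppose that $t_j\le2\varepsilon$. Then $\|v_j^*\|\le2r_j$, and Lemma 3.5(i) gives $\|a_{j+1}-a_j-v_j^*\|\le6\theta_jr_{j+1}$. Monotonicity of $T$ at $a_j+v_j^*$ and $a_{j+1}+v_{j+1}^*$ yields
$$(t_{j+1}-t_j)\|v_{j+1}^*\|\le6\theta_jr_{j+1}(t_{j+1}+t_j).$$
If $t_{j+1}>\max\{\varepsilon,t_j\}$, then $\|v_{j+1}^*\|\ge r_{j+1}$, so $t_{j+1}\le t_j/(1-12\theta_j)$. Since $\prod_{j\ge0}(1-12\theta_j)=1/2$, induction gives $t_j\le2\varepsilon$ for all $j$. Consequently $\|a_{j+1}-a_j\|\le3r_j$ and $\|a_j-a_0\|\le6\delta$.

Before each call with $j\ge1$, compute
$$u=P_{a_j}(-\gamma_jAa_j),\qquad y=a_j+u,\qquad g=Ay-Aa_j-J_qu/\gamma_j\in Ty.$$
Stop if $\|u\|\le3r_j$ and $\|g\|\le3^q\varepsilon$. The pair $(y,g)$ then has the required properties.

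Since $v_j^*=P_{a_j}(-\gamma_jA(a_j+v_j^*))$, inequality (2.4) gives $\|u-v_j^*\|\le r_j$ whenever $\omega(3r_j)\le\tau\varepsilon$. In that case both stopping tests hold. So a call with $j\ge1$ is made only if $L(3r_j)^\nu>\tau\varepsilon$. There are finitely many such $j$, and for them (2.7) gives $m_\omega(r_j,\varepsilon)\le c\,2^{-\nu j}m_\omega(\delta,\varepsilon)$. The result follows from Lemma 3.5(iii), because $\sum_j\theta_j^{-q^2}2^{-\nu j}<\infty$. ∎

## 4 Worst-case examples

In place of numerical experiments, we give examples on which no method can do substantially better than Theorem 3.8. Revealing one hidden direction per query is a classical device [23], and we use its randomized form as in [24]. Lower bounds for smooth convex minimization in $\ell^q$ appear in [25]. Here we need a bounded monotone operator with this property, together with a suitable mapping $S$. We write $|\cdot|_r$ for the $\ell^r$ norm and $t_+=\max\{t,0\}$.

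**Lemma 4.1.** *Let $N\ge1$ and $0<\eta\le1/(4N)$. Put $\Lambda=2$ if $q=2$, and $\Lambda=8+6(11q\log(1/\eta))^{1/q'}$ if $q>2$. There is a map $\Phi:[0,\infty)^N\to[0,\infty)^N$ such that:*

(a) *$-\Phi$ is monotone, $|\Phi(\xi)|_1\le1$, and $|\Phi(\xi)-\Phi(\xi')|_{q'}\le\Lambda|\xi-\xi'|_q$;*

(b) *$\Phi_i(\xi)$ depends only on $\xi_1,\dots,\xi_i$, and vanishes if $\xi_i\ge8$;*

(c) *if $\xi_t\le\eta$, then $\Phi_i(\xi)=0$ for all $i>t$;*

(d) *if $\xi_t\le1/2$, then $\sum_{i\le t}\Phi_i(\xi)\ge1/64$.*

*Proof.* We define two functions $G(h,r)$ and $F(h,r)$ for $h,r\ge0$. If $q=2$, put $G=\min\{h,r\}$ and $F=h-G$.

If $q>2$, define $\kappa$ on $[0,1]$ by $\kappa(0)=0$ and $\kappa'(s)=c_0\min\{1,(8s-1)_+^{q-1}\}$, where $c_0=(\frac34+\frac1{8q})^{-1}$. Then $\kappa$ is convex and $C^1$, vanishes on $[0,1/8]$, and satisfies
$$\kappa(1)=1,\qquad\kappa(s)\le s,\qquad\kappa\le s\kappa',\qquad\kappa'\le4/3,\qquad(\kappa')^{q'}\le11q\,\kappa.$$
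With $s=h/r$, put
$$(G,F)=\begin{cases}\big(h-r\kappa(s),\ h\kappa(s)-r\kappa(s)^2/2\big),&r>h,\\(0,\ h-r/2),&r\le h.\end{cases}$$

In both cases, $G$ and $F$ are continuous, and
$$0\le G\le\min\{h,r\},\qquad\frac{h-G}{16}\le F\le h-G,\qquad F=0\ \text{ if }r\ge8h.\tag{4.1}$$
For $q>2$ and $r>h$, this follows from $F=(h-G)(s-\kappa/2)$. Now set
$$h_0=1,\qquad G_i=G(h_{i-1},\xi_i),\qquad h_i=(G_i-\eta)_+,\qquad\Phi_i(\xi)=F(h_{i-1},\xi_i).$$
Properties (b) and (c) follow from (4.1). So does $\Phi_i\le h_{i-1}-h_i\le16\Phi_i+\eta$. Summing these inequalities gives $|\Phi|_1\le1$ and, since $h_t\le\xi_t$, property (d). It remains to prove monotonicity and the Lipschitz bound.

*Case $q=2$.* Let $\Delta$ denote the difference between values at two points. Since $F\ge0$, $G-r\le0$ and $F(G-r)=0$, we have $\Delta F\,(\Delta G-\Delta r)\ge0$. Using $F=h-G$ and $|\Delta h_i|\le|\Delta G_i|$, we get
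$$-2\Delta\Phi_i\,\Delta\xi_i\ge(\Delta\Phi_i)^2+(\Delta h_i)^2-(\Delta h_{i-1})^2.$$
Summing gives $-2\langle\Delta\Phi,\Delta\xi\rangle\ge|\Delta\Phi|_2^2$, which proves (a).

*Case $q>2$.* The functions $F$ and $G$ have bounded derivatives on each of their two regions, so they are Lipschitz. Let $\xi$ move along a segment, and let dots denote derivatives. The following relations hold almost everywhere along it.

Where $r>h$, put $e=\dot h-s\dot r$. Then
$$\dot G=(1-\kappa')\dot h+(s\kappa'-\kappa)\dot r,\qquad\dot F=\kappa\dot h-\tfrac12\kappa^2\dot r+(s-\kappa)\kappa'e,$$
and expansion gives
$$\dot h^2-\dot G^2-2\dot F\dot r=\kappa'(2-\kappa')e^2\ge0.$$
Where $r\le h$, we have $\dot G=0$ and $\dot F=\dot h-\dot r/2$, and the same expression equals $(\dot h-\dot r)^2$. Since $|\dot h_i|\le|\dot G_i|$, it follows that $2\dot\Phi_i\dot\xi_i\le\dot h_{i-1}^2-\dot h_i^2$. Summing and integrating proves that $-\Phi$ is monotone.

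Let $v=|\dot\xi|_\infty$. Where $r>h$, the bound $\kappa'\le4/3$ gives $|\dot G|\le(1-\kappa'/2)|\dot h|+\kappa'|\dot r|$. By induction, $|\dot h_i|\le2v$ for all $i$. Hence $|\dot\Phi_i|\le6\kappa'(s_i)v$ where $\xi_i>h_{i-1}$, with $s_i=h_{i-1}/\xi_i$. In either region, $|\dot\Phi_i|\le8v$.

Let $l\ge0$ be the last index with $h_l>0$. For $1\le i\le l$, we have $\xi_i>h_{i-1}$ and $\eta<G_i\le h_{i-1}\exp(-\kappa(s_i))$. Therefore
$$\sum_{i\le l}\kappa'(s_i)^{q'}\le11q\sum_{i\le l}\kappa(s_i)\le11q\log(1/\eta).$$
For $i>l+1$, the nonnegative function $\Phi_i$ vanishes, so $\dot\Phi_i=0$. Thus $|\dot\Phi|_{q'}\le\Lambda v\le\Lambda|\dot\xi|_q$, and integration finishes the proof. ∎

We now assume that for every $n$ there is a linear map $U:\mathbb R^n\to E^*$ with
$$\tfrac12|g|_{q'}\le\|Ug\|\le|g|_{q'}.\tag{4.2}$$
For $q=2$, this holds in every infinite-dimensional space by Dvoretzky's theorem [26]. In infinite-dimensional $L^q$, it holds by using disjointly supported functions.

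Define $V:E\to\mathbb R^n$ by $\langle g,Vx\rangle=\langle Ug,x\rangle$. Then $|Vx|_q\le\|x\|$. By the Hahn–Banach theorem and reflexivity, each $\zeta\in\mathbb R^n$ has a preimage under $V$ of norm at most $2|\zeta|_q$.

**Example 4.2.** Fix a concave $\omega:[0,\infty)\to[0,\infty)$, $\varepsilon>0$ and $0<\delta\le R/200$. Put
$$Q=(R/\delta)^qm_\omega(\delta,\varepsilon),\qquad\eta=1/(4Q),$$
and let $\Lambda$ be as in Lemma 4.1. Set
$$m=\max\{1,\ m_\omega(\delta,640\Lambda\varepsilon)-1\},\qquad a=\delta m^{-1/q},\qquad N=\lfloor(R/(18a))^q\rfloor.$$
Then $\frac12 10^qm\le N\le Q$, so Lemma 4.1 applies. Choose $n>N$ so large that
$$\frac{N^2(R/(a\eta))^q}{n-N}<\frac12,\tag{4.3}$$
and let
$$C=\{x\in E:\ Vx\ge0\text{ coordinatewise},\ |Vx|_q\le R\}.$$

An instance is specified by distinct indices $j_1,\dots,j_N\in\{1,\dots,n\}$. Write $\xi_i(x)=(Vx)_{j_i}/a$, let $e_j$ be the unit vectors of $\mathbb R^n$, and define
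$$Ax=-\frac{\omega(a)}{\Lambda}\,U\Big(\sum_{i=1}^N\Phi_i(\xi(x))\,e_{j_i}\Big),\qquad x\in C.$$
By Lemma 4.1(a), $A$ is monotone and $\|Ax-Ay\|\le\omega(a)\min\{1,\|x-y\|/a\}$. Thus (A2) holds, and $\omega$ is a modulus of $A$ by (2.5).

For $0\le t\le N$, let
$$K_t=\{x\in E:\ |Vx|_q\le R/2,\ \xi_i(x)\ge9\text{ for all }i\le t\}.$$
There is a point $p$ with $Vp=9a\sum_ie_{j_i}$ and $\|p\|\le18aN^{1/q}\le R$. It belongs to $C\cap K_N$, and $Ap=0$.

Put $t(x)=0$ if $|Vx|_q>R$. Otherwise, let $t(x)$ be the least $t\in\{1,\dots,N\}$ such that $|\xi_i(x)|\le\eta$ for all $i\ge t$, and let $t(x)=N$ if there is none. Define
$$Sx=\Pi_{K_{t(x)}}x.$$
Every point of $K_N$ is fixed. If $t(x)=N$, then $Sx\in K_N$. If $t(x)<N$, then $\|x-Sx\|\ge\min\{R/2,8a\}$. Hence $\operatorname{Fix}(S)=K_N$. Since $K_N$ is weakly closed and contained in each $K_t$, these facts and Lemma 2.3 show that $S$ is relatively nonexpansive. Thus (A1)–(A4) hold, with $\phi(\Pi_\Gamma0,0)\le R^2$.

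In the next theorem, a *method* knows $E,C,\omega,R,\varepsilon,\delta$, may be randomized, and may perform arbitrary computations. It learns about $A$ and $S$ only by queries. A query at $x\in E$ returns $Sx$ and, if $x\in C$, also $Ax$.

**Theorem 4.3.** *Let $E$ be smooth and $q$-uniformly convex and satisfy (4.2). Let $\omega,\varepsilon,\delta,R,Q$ be as in Example 4.2; in particular, $\delta\le R/200$. There is $c_q>0$, depending only on $q$, with the following property. Suppose that a method makes at most*
$$c_qQ\quad\text{queries if }q=2,\qquad\frac{c_qQ}{(\log Q)^{q-1}}\quad\text{queries if }q>2.$$
*Then on some instance of Example 4.2 it fails to return an $(\varepsilon,\delta)$-solution with probability greater than $1/2$.*

*Proof.* We first show that **no point $x$ with $t=t(x)\le N/2$ is an $(\varepsilon,\delta)$-solution.**

Suppose that $\|x-Sx\|\le\delta$. Then $t\ge1$ and $8a\le\delta$, so $m>1$. The definition of $m$ therefore gives
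$$\omega(a)>640\Lambda\varepsilon m^{1/q}.\tag{4.4}$$
Let $y\in C$ satisfy $\|y-x\|\le\delta$. Since $\|y-Sx\|\le2\delta$, at most $2^qm$ indices $i\le t$ have $\xi_i(y)<8$. Since $|\xi_i(x)|\le1/4$ for $i>t$, at most $4^qm$ indices $i>t$ have $\xi_i(y)>1/2$.

As $N-t\ge N/2>4^qm$, there is a first $t'>t$ with $\xi_{t'}(y)\le1/2$, and $t'-t\le4^qm+1$. By Lemma 4.1(b) and (d), the set $I=\{i\le t':\Phi_i(\xi(y))>0\}$ satisfies
$$|I|\le(2^q+4^q+1)m\le5^qm,\qquad\sum_{i\in I}\Phi_i(\xi(y))\ge\frac1{64}.$$
Choose $d\in E$ with $Vd=\sum_{i\in I}e_{j_i}$ and $\|d\|\le10m^{1/q}$. Since $|Vy|_q\le R/2+2\delta<R$, we have $y+sd\in C$ for small $s>0$. Every $g\in Ty$ therefore satisfies
$$\langle g,d\rangle\le\langle Ay,d\rangle\le-\frac{\omega(a)}{64\Lambda}.$$
By (4.4), $\operatorname{dist}(0,Ty)>\varepsilon$. This proves the claim.

Now consider a method making $M\le N/4$ queries $x^1,\dots,x^M$, padded by repetitions if necessary, with output $x^{M+1}$. Fix its random seed, and choose $(j_1,\dots,j_N)$ uniformly at random.

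If $t(x)\le t<N$, then Lemma 4.1(b), (c) and the definition of $S$ show that the answer at $x$ is a fixed function $O_t(x,j_1,\dots,j_t)$. Extend $O_t$ arbitrarily to all other arguments, and run the method with its $t$th query answered by $O_t$. In this run, $x^t$ depends only on $j_1,\dots,j_{t-1}$.

If $|Vx^t|_q\le R$, at most $(R/(a\eta))^q$ coordinates of $Vx^t$ exceed $a\eta$ in absolute value. Given $j_1,\dots,j_{t-1}$, each later index is uniform on at least $n-N$ values. Hence
$$\Pr[t(x^t)>t]\le\frac{N(R/(a\eta))^q}{n-N}.$$
By (4.3), with probability greater than $1/2$ we have $t(x^t)\le t$ for all $t\le M+1$. On this event the run coincides with the true one, and its output satisfies $t(x^{M+1})\le M+1\le N/2$. By the claim, the method fails. Averaging over the seed gives one instance on which it fails with probability greater than $1/2$.

Finally, (2.6) gives $m\ge m_\omega(\delta,\varepsilon)/(4(640\Lambda)^q)$, and therefore
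$$N\ge\frac{Q}{8\,(18\cdot640\,\Lambda)^q}.$$
If $q=2$, then $\Lambda=2$. If $q>2$, then $\Lambda^q$ is at most $(\log Q)^{q-1}$ times a constant depending on $q$. This completes the proof. ∎

**Remark 4.4.** We compare these results with earlier work and note their limits.

1. Every problem covered by [4, Theorem 3.8] satisfies Assumption 3.1 and has a modulus, so all of Theorem 3.8 applies to it. Our algorithm uses an inner loop with two projections per pass, and one half-space projection per iteration. All of these are counted. We claim no rate for (1.2) itself.
2. The bounds in [8–12] concern a single VI or inclusion. For $q=2$ and Lipschitz $A$, Theorem 4.3 shows that the accelerated rate of [10–12] does not extend to both residuals at once. Taking $\varepsilon=\delta$ forces order $\varepsilon^{-2}$ queries.
3. The lower bound is a worst case over Assumption 3.1. Its operators are defined only on $C$, and its mappings $S$ need not be continuous. For $q>2$, a logarithmic gap remains.
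4. Our proofs need monotonicity, so they do not cover the pseudomonotone and quasimonotone operators of [6,7].

## 5 Conclusion

We gave a self-adaptive method for common solutions of a monotone VI and a relatively nonexpansive fixed point problem. It converges strongly in every smooth $q$-uniformly convex Banach space when the operator is hemicontinuous and bounded on bounded sets. Started at the origin with $\delta\le R$, it finds an $(\varepsilon,\delta)$-solution in $O((R/\delta)^qm_\omega(\delta,\varepsilon))$ evaluations for every modulus $\omega$ of the operator. For $\delta\le R/200$, this is the exact worst-case order when $q=2$ and the space is infinite-dimensional. In infinite-dimensional $L^q$, $q>2$, it is exact up to logarithms.
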